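\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Distance function barriers for exploration\\ in graph-based active learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the exploration guarantee of Miller and Calder for minimum norm uncertainty sampling. The guarantee consists of two continuum estimates: the acquisition function is exponentially small on an unexplored cluster, and it is bounded below near the labels. We derive both from one inequality for functions of the distance to a set. This removes the ball-by-ball estimates, the case analysis between nearby labels, and the use of elliptic regularity. The lower bound is obtained under weaker hypotheses in all dimensions $d\ge2$. The upper bound is obtained with better constants when the reweighting near the cluster is at most $25/9$. For large reweighting the original upper bound is false, and we prove it with a corrected exponent of the right order.
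\end{abstract}

\noindent\textbf{Keywords:} active learning, continuum limit, weighted Laplacian, comparison principle, distance function

\noindent\textbf{MSC codes:} 35J15, 35B51, 35Q68, 68T05

\tableofcontents

\section{Introduction}

When labels are expensive, a learning algorithm should spend its first queries on finding the clusters of a dataset, and only afterwards on refining the boundaries between them. Miller and Calder \cite{MC} proposed a simple rule with this behavior. They propagate the known labels by Poisson ReWeighted Laplace Learning with a decay parameter $\tau$ (PWLL-$\tau$), and query the point where the output vector has the smallest norm $\A$.

Their main theoretical result concerns the continuum model and has two parts \cite[Theorems 4.2 and 4.4]{MC}. The function $\A$ is small on a cluster that is shielded from the labels by a layer of low density, and it is not small within a fixed distance of the labels. Hence the rule cannot return to the vicinity of a label while such a cluster remains.

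In this work, we prove both parts by the same argument. We compare the solution with $f(\dist(x,K))$, where $f$ is increasing and $K$ is a whole set: the cluster for the upper bound, and the labels of one class for the lower bound. The distance function has kinks, but they are concave, and so they can only help a supersolution. We may therefore compute as if the problem were radial. All coefficients enter through one \emph{effective dimension} $n$, and each bound reduces to an estimate of $n$ and a substitution.

The statements in \cite{MC} cannot be proved exactly as printed, because they fail in two parameter ranges. The upper bound fails when the reweighting near the cluster is large. The lower bound fails in dimension one for weak reweighting and large radii. We give counterexamples, and prove versions that hold in these ranges as well. Remarks \ref{rem:upper} and \ref{rem:lower} compare the statements precisely.

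\subsection{Previous work}

Laplace learning was introduced in \cite{ZGL}. Calder and Slep\v{c}ev \cite{CS} showed that singular weights make its continuum limit well posed with finitely many labels, using the barrier $|x|^\beta$ \cite[Proposition 2.9]{CS}. Later work has adapted PWLL-$\tau$ to other schedules for $\tau$ \cite{HMWB} and other graph metrics \cite{BM}, and has proved exploration guarantees for a different model \cite{MM}.

The only proof of the two bounds that we know is the one in the supplement of \cite{MC}. It uses a separate lemma for each. For the upper bound, a Gaussian barrier is placed in every ball of a family surrounding the cluster, and a second maximum principle carries the estimate inward. For the lower bound, a power barrier is placed at every label and their maximum is taken. One must then determine which label is active at a touching point, and elliptic regularity is invoked to exclude ties. We keep the Gaussian profile of \cite{MC} and the power profile of \cite{CS}, but none of these steps is needed. All references to \cite{MC} are to the arXiv version of October 2022; we have not compared it with the journal text.

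The tool that replaces these steps is classical. The weak inequality $\Delta\dist\le(d-1)/\dist$ goes back to Calabi \cite{Calabi} (see also \cite{MMU}), and the concavity that we use to prove it is standard \cite{CaSi}. Treating a weight as a change of dimension is familiar from Bakry--\'Emery comparison geometry \cite{WW}. The corrected decay rate is the one suggested by Agmon's theory \cite{Agmon}. Our contribution is to apply these ideas to both exploration bounds, and we prove everything that we use from them.

\subsection{Overview of paper}

Section \ref{sec:model} describes the continuum model. Section \ref{sec:theory} begins with an example and then states the two bounds. The proofs are in the supplemental material. The complete proof of the two bounds is Section \ref{sec:mainproofs}, which can be read directly after their statements.

\subsection{Notation}

We write $B_r(x)$ for the open ball, $B_r=B_r(0)$, and $v_+=\max\{v,0\}$. As in \cite{MC}, the nonlocal boundary of a set $A$ is $\partial_rA=\overline{(A+B_r)}\setminus A$. Pointwise statements about gradients hold almost everywhere.

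\section{Model setup}\label{sec:model}

Let $\Omega\subset\R^d$ be bounded, open and connected, and let the density $\rho$ be positive and Lipschitz on $\overline\Omega$. The labeled set $\L\subset\Omega$ is finite and nonempty, and is partitioned by class into $\L_1,\dots,\L_C$. Given $\tau\ge0$ and $\alpha>d-2$, set
\[
\gamma(x)=1+\dist(x,\L)^{-\alpha},\qquad a=\gamma\rho^2,\qquad Pu=\tau u-\rho^{-1}\dv(a\nabla u).
\]
The continuum classifier $(u_1,\dots,u_C)$ solves
\begin{equation}\label{eq:pde}
Pu_i=0\ \text{ in }\Omega\setminus\L,\qquad u_i=1\ \text{ on }\L_i,\qquad u_i=0\ \text{ on }\L\setminus\L_i,
\end{equation}
with zero Neumann data on $\partial\Omega$. The next query is a minimizer of the acquisition function
\[
\A=\big(u_1^2+\dots+u_C^2\big)^{1/2}.
\]

As in \cite{MC}, the bounds concern a given solution that attains its labels continuously. We only require $u_i\in C(\overline\Omega)\cap H^1(\Omega)$, with the stated values on $\L$, and
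\begin{equation}\label{eq:weak}
\int_\Omega a\nabla u_i\cdot\nabla\varphi+\tau\rho u_i\varphi\,dx=0
\qquad\text{for all $\varphi\in H^1(\Omega)$ vanishing near $\L$.}
\end{equation}
Differential inequalities on an open set $V\subset\Omega\setminus\L$ are also meant weakly: we multiply by $\rho\varphi$, with $0\le\varphi\in C_c^\infty(V)$, and integrate by parts once. By mollification, any nonnegative $\varphi\in H^1$ with compact support in $V$ is then admissible.

\section{Continuum analysis of exploration}\label{sec:theory}

\subsection{Illustrative example in two dimensions}\label{sec:example}

The diffusion coefficient in \eqref{eq:pde} is $\gamma\rho$. One therefore expects a local decay rate of $\sqrt{\tau/(\gamma\rho)}$, which is small near a label. The following example confirms this.

\begin{proposition}\label{prop:example}
Let $d=\alpha=2$, $\Omega=B_1$, $\rho\equiv\delta$ and $\L=\L_1=\{0\}$. Then \eqref{eq:pde} has a smooth solution, and
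\[
\A(x)\ge\exp\left(-|x|^2\sqrt{\frac{\tau}{2\delta}}\right)\qquad\text{for all }x\in B_1.
\]
\end{proposition}

The exponent is quadratic in $|x|$, not linear. An upper bound that is valid at all scales must therefore have the size of $\gamma$ in its exponent.

\subsection{Upper and lower bounds in any dimension}\label{sec:bounds}

We begin with the bound on an unexplored cluster $\D$. Here we take $\alpha\ge0$, as in \cite{CS}. This is automatic for $d\ge2$, and is used tacitly in \cite{MC} to bound $\gamma$.

\begin{theorem}\label{thm:upper}
Let $\alpha\ge0$ and $s,R>0$. Let $\D\subset\Omega$ be nonempty, with $\partial_{2s}\D\subset\Omega$ and $\L\cap(\D+B_{R+2s})=\varnothing$. Put
\[
\delta=\sup_{\partial_{2s}\D}\rho,\qquad \Gamma=1+(R+s)^{-\alpha},
\]
and suppose that
\begin{equation}\label{eq:uppercond}
\sqrt{\frac\tau\delta}\ge3\left(\frac ds+2\|\nabla\log\rho\|_{L^\infty(\partial_s\D)}\right)(1+R^{-\alpha}).
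\end{equation}
Then
\begin{equation}\label{eq:upper}
\sup_\D\A\le\exp\left(-\frac{5s}{12}\sqrt{\frac{\tau}{\delta\Gamma}}\right).
\end{equation}
In particular, if $\Gamma\le25/9$, which holds whenever $R+s\ge1$, then
\begin{equation}\label{eq:upperMC}
\sup_\D\A\le\exp\left(-\frac s4\sqrt{\frac\tau\delta}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:upper}
Theorem 4.2 of \cite{MC} has an additional term $3R^{-\alpha-1}$ on the right of \eqref{eq:uppercond}. It asserts \eqref{eq:upperMC}, with an additional factor $\sqrt C$, for every $\Gamma$. Thus Theorem \ref{thm:upper} has a weaker hypothesis and a stronger conclusion when $\Gamma\le25/9$.

For general $\Gamma$ that assertion is false. In Proposition \ref{prop:example}, fix $0<s<1/28$ and take $R=s$ and $\D=B_s((4s,0))$. The hypotheses of \cite{MC} hold for all large $\tau$. Since $(3s,0)\in\overline\D$,
\[
\sup_\D\A\ge\exp\big(-7s^2\sqrt{\tau/\delta}\big).
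\]
As $7s^2<s/4$, this exceeds $\sqrt C\exp(-\frac s4\sqrt{\tau/\delta})$ for large $\tau$. Moreover, $s\sqrt\Gamma=\sqrt{s^2+1/4}\le4/7$, so
\[
\sup_\D\A\ge\exp\big(-4s\sqrt{\tau/(\delta\Gamma)}\big).
\]
Letting $s\to0$ shows that the factor $\Gamma^{-1/2}$ in \eqref{eq:upper} cannot be improved by more than a constant.

The discrepancy arises in the ``Upper bound'' lemma of \cite{MC}, where a factor $\gamma$ is omitted from the term $2\beta|x|^2$. With that factor restored, the estimates there go through for $\gamma\le7/4$, which is within the range of \eqref{eq:upperMC}.
\end{remark}

For the bound near the labels, let $\Omega_1,\dots,\Omega_C\subset\Omega$ be the regions occupied by the classes, with $\L_i\subset\Omega_i$. Write $\Omega'=\bigcup_i\Omega_i$ and $\s=\min_{i\ne j}\dist(\Omega_i,\Omega_j)$. The hypotheses below involve $\rho$ on $\Omega'+B_{2r}$, so, as in \cite{MC}, this set is understood to lie in $\Omega$.

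\begin{theorem}\label{thm:lower}
Let $\tau\ge0$, $\alpha>d-2$ and $0<r\le\s/4$. Suppose that
\begin{equation}\label{eq:taucond}
\tau(2r)^{\alpha+2}\le\tfrac18(\alpha+2-d)^2\inf_{\Omega'+B_{2r}}\rho
\end{equation}
and
\begin{equation}\label{eq:rcond}
4\|\nabla\log\rho\|_{L^\infty(\Omega'+B_{2r})}\big(1+(2r)^\alpha\big)r+\alpha(2r)^\alpha\le\tfrac14(\alpha+2-d).
\end{equation}
Then
\begin{equation}\label{eq:lower}
\inf_{\L+B_r}\A\ge1-2^{-\frac12(\alpha+2-d)}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:lower}
Theorem 4.4 of \cite{MC} is the same statement with \eqref{eq:taucond} replaced by
\begin{equation}\label{eq:tauMC}
\tau(2r)^d\le\tfrac19(\alpha+2-d)^2\inf_{\Omega'+B_{2r}}\rho.
\end{equation}
Since $\alpha+2>d$, condition \eqref{eq:tauMC} implies \eqref{eq:taucond} whenever $2r\le1$. If $d\ge2$, or if $d=1$ and $\alpha\ge1/3$, then \eqref{eq:rcond} gives $\alpha(2r)^\alpha\le\alpha$, so $2r\le1$ is automatic. Theorem \ref{thm:lower} therefore contains the original statement except when $d=1$, $\alpha<1/3$ and $2r>1$.

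In that corner \eqref{eq:tauMC} is not sufficient. Take $\alpha=0$, $\Omega=(-3r,3r)$, constant $\rho$, one class with $\Omega'=\L=\{0\}$, and $\tau=\rho/(18r)$. Then \eqref{eq:rcond} and \eqref{eq:tauMC} hold. However,
\[
\A(x)=\frac{\cosh\big((3r-|x|)/(6\sqrt r)\big)}{\cosh(\sqrt r/2)},
\]
and so $\A(r)\to0$ as $r\to\infty$.
\end{remark}

\begin{remark}
The two theorems combine as in \cite{MC}. Suppose that both apply, and that the right side of \eqref{eq:upper} is smaller than the right side of \eqref{eq:lower}. Then no minimizer of $\A$ lies in $\L+B_r$. As long as this persists, each query is at distance at least $r$ from all earlier labels. The number of such queries in $\Omega_i$ is therefore at most the $\frac r2$-packing number of $\Omega_i$.
\end{remark}

\section{Conclusion}

We have shown that both exploration bounds for PWLL-$\tau$ follow from one radial comparison, taken about a set instead of a point. Around an unexplored cluster the effective dimension is bounded above, and the decay parameter makes a Gaussian a supersolution. Around the labels the reweighting pushes the effective dimension below two, and a positive power of the distance is a supersolution. The argument needs no regularity theory, and it shows how the reweighting enters the decay rate.

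\begin{thebibliography}{99}

\bibitem{Agmon}
{\sc S.~Agmon}, {\em Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Math. Notes 29, Princeton University Press, 1982.

\bibitem{BM}
{\sc V.~Buranasiri and J.~M. Murphy}, {\em Fermat active Laplace learning for semi-supervised hyperspectral image classification}, preprint, arXiv:2608.02483, 2026.

\bibitem{Calabi}
{\sc E.~Calabi}, {\em An extension of E.~Hopf's maximum principle with an application to Riemannian geometry}, Duke Math. J., 25 (1958), pp.~45--56.

\bibitem{CS}
{\sc J.~Calder and D.~Slep\v{c}ev}, {\em Properly-weighted graph Laplacian for semi-supervised learning}, Appl. Math. Optim., 82 (2020), pp.~1111--1159; arXiv:1810.04351.

\bibitem{CaSi}
{\sc P.~Cannarsa and C.~Sinestrari}, {\em Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem{HMWB}
{\sc H.~Hardiman-Mostow, J.~Mauro, A.~Weihs, and A.~L. Bertozzi}, {\em Topology-aware active learning on graphs}, preprint, arXiv:2510.25892, 2025.

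\bibitem{MMU}
{\sc C.~Mantegazza, G.~Mascellani, and G.~Uraltsev}, {\em On the distributional Hessian of the distance function}, Pacific J. Math., 270 (2014), pp.~151--166.

\bibitem{MC}
{\sc K.~Miller and J.~Calder}, {\em Poisson reweighted Laplacian uncertainty sampling for graph-based active learning}, arXiv:2210.15786, 2022; published in SIAM J. Math. Data Sci., 5 (2023), pp.~1160--1190.

\bibitem{MM}
{\sc K.~Miller and R.~Murray}, {\em Dirichlet active learning}, preprint, arXiv:2311.05501, 2023.

\bibitem{WW}
{\sc G.~Wei and W.~Wylie}, {\em Comparison geometry for the Bakry--Emery Ricci tensor}, J. Differential Geom., 83 (2009), pp.~377--405.

\bibitem{ZGL}
{\sc X.~Zhu, Z.~Ghahramani, and J.~Lafferty}, {\em Semi-supervised learning using Gaussian fields and harmonic functions}, in Proceedings of the 20th International Conference on Machine Learning, 2003, pp.~912--919.

\end{thebibliography}

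\pagebreak
\begin{center}
\textbf{\large SUPPLEMENTAL MATERIAL}
\end{center}

\section{Proofs of the continuum results}

\subsection{Proof for Section \ref{sec:example}}

The example is used only in Remark \ref{rem:upper}, and plays no role in the proofs of the theorems.

\begin{proof}[Proof of Proposition \ref{prop:example}]
Put $\lambda=\sqrt{\tau/\delta}$, $y=\frac12\log(1+|x|^2)$ and $Y=\frac12\log2$. The field $\gamma\nabla y=x/|x|^2$ is divergence free away from the origin, and $\gamma|\nabla y|^2=e^{-2y}$. Hence $\dv(\gamma\nabla h(y))=e^{-2y}h''(y)$, and $u_1=h(y)$ solves \eqref{eq:pde} provided
\[
h''=\lambda^2e^{2y}h\ \text{ on }[0,Y],\qquad h(0)=1,\qquad h'(Y)=0.
\]
This linear problem has a smooth solution, since its homogeneous version has only the zero solution.

Because $e^{2y}\le2$, the function $z=e^{-\sqrt2\lambda y}-h$ satisfies $z''\ge\lambda^2e^{2y}z$, with $z(0)=0$ and $z'(Y)\le0$. Multiplying by $z_+$ and integrating gives $z\le0$. Finally, $y\le|x|^2/2$, so $u_1\ge e^{-\lambda|x|^2/\sqrt2}$.
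\end{proof}

\subsection{Proofs for Section \ref{sec:bounds}}\label{sec:mainproofs}

We first recall the weak maximum principle, with its usual proof. Throughout, $U=u_1+\dots+u_C$.

\begin{lemma}[Maximum principle]\label{lem:max}
\begin{enumerate}
\item[(i)] Let $V\subset\Omega\setminus\L$ be open and let $v\in C(\overline V)\cap H^1_{\rm loc}(V)$. If $Pv\le0$ in $V$ and $v\le0$ on $\partial V$, then $v\le0$ in $V$.
\item[(ii)] We have $0\le u_i\le\A\le U\le1$ in $\overline\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\eps>0$, the function $\varphi=(v-\eps)_+$ has compact support in $V$. Testing with it gives $\int a|\nabla\varphi|^2\le-\int\tau\rho v\varphi\le0$, so $\varphi=0$.

(ii) Take $v=-u_i$ or $v=U-1$. Then $\varphi=(v-\eps)_+$ vanishes near $\L$, and \eqref{eq:weak} gives the same inequality on $\Omega$. Thus $\varphi$ is constant, and hence zero. So $u_i\ge0$ and $U\le1$, and the middle inequalities follow.
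\end{proof}

The next lemma says that a function of the distance to any set may be treated as a radial function.

\begin{lemma}[Distance barrier]\label{lem:barrier}
Let $K\subset\R^d$ be closed and nonempty, and let $V\subset\Omega\setminus\L$ be open. Define
\[
t=\dist(\cdot,K),\qquad n=d+t\,\nabla t\cdot\nabla\log a.
\]
Let $f\in C^2((0,\infty))$ be nondecreasing. If $V$ meets $K$, assume also that $f\in C^2([0,\infty))$ and $f'(0)=0$. Then
\begin{equation}\label{eq:barrier}
\rho^{-1}\dv\big(a\nabla f(t)\big)\le\gamma\rho\left(f''(t)+\frac{n-1}{t}f'(t)\right)\qquad\text{in }V,
\end{equation}
where the right side is taken to be zero on $K$.
\end{lemma}

\begin{proof}
Recall that $|\nabla t|=1$ off $K$ and $\nabla t=0$ on $K$, almost everywhere. The function $t^2-|x|^2=\inf_{z\in K}(|z|^2-2x\cdot z)$ is concave, so $\Delta t^2\le2d$ weakly. That is,
\[
-\int t\,\nabla t\cdot\nabla\psi\le d\int\psi\qquad\text{for all compactly supported Lipschitz }\psi\ge0.
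\]
Given $0\le\varphi\in C_c^\infty(V)$, the function $g=af'(t)\varphi$ is Lipschitz, nonnegative, and zero on $K$. Taking $\psi=(g-\eps)_+/t$ and letting $\eps\to0$ gives
\[
-\int\nabla t\cdot\nabla g\le(d-1)\int_{V\setminus K}\frac gt.
\]
Expanding $\nabla g$ by the product rule, we obtain
\[
-\int a\nabla f(t)\cdot\nabla\varphi
\le\int_{V\setminus K}\Big(af''(t)+f'(t)\,\nabla t\cdot\nabla a+\frac{d-1}{t}\,af'(t)\Big)\varphi,
\]
which is \eqref{eq:barrier}.
\end{proof}

Each theorem now follows from one choice of $K$ and $f$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $K=\overline\D$ and $V=\D+B_s$. Write $\lambda=\sqrt{\tau/\delta}$ and $G=\|\nabla\log\rho\|_{L^\infty(\partial_s\D)}$. On $V$ we have $m:=\dist(\cdot,\L)\ge R+s$. Hence $\gamma\le\Gamma$ and, by convexity of $m\mapsto m^{-\alpha}$,
\[
\gamma+s|\nabla\gamma|\le1+m^{-\alpha}+\alpha sm^{-\alpha-1}\le1+(m-s)^{-\alpha}\le1+R^{-\alpha}.
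\]
On $V\setminus K\subset\partial_s\D$, condition \eqref{eq:uppercond} therefore gives
\[
\gamma n\le\gamma(d+2Gs)+s|\nabla\gamma|\le(d+2Gs)(1+R^{-\alpha})\le\frac{s\lambda}{3}.
\]
Let $f(t)=\exp\big(k(t^2-s^2)/(2s)\big)$ with $k=5\lambda/(6\sqrt\Gamma)$. On $V\setminus K$, the right side of \eqref{eq:barrier} is
\[
\rho\Big(\gamma k^2\frac{t^2}{s^2}+\gamma n\frac ks\Big)f
\le\delta\Big(\Gamma k^2+\frac{k\lambda}{3}\Big)f
\le\Big(\frac{25}{36}+\frac{10}{36}\Big)\tau f\le\tau f,
\]
and on $K$ it is zero. So $P(f(t))\ge0=PU$ in $V$, while $U\le1=f(t)$ on $\partial V$. By Lemma \ref{lem:max}, $\A\le U\le f(t)$ in $V$. On $\D$ this reads $\A\le e^{-ks/2}$, which is \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $i$ with $\L_i\neq\varnothing$, and take $K=\L_i$ and $V=\{0<t<2r\}$. Write $\beta=\frac12(\alpha+2-d)$ and $G=\|\nabla\log\rho\|_{L^\infty(\Omega'+B_{2r})}$. Since $4r\le\s$, the labels of other classes are farther than $2r$ from every point of $V$. Hence $\gamma=1+t^{-\alpha}$ on $V$, and
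\[
n\le d-\frac{\alpha}{1+t^\alpha}+2Gt
=d-\alpha+\frac{\alpha t^\alpha+2Gt(1+t^\alpha)}{1+t^\alpha}
\le d-\alpha+\frac\beta2=2-\frac{3\beta}2.
\]
Here we used that the last numerator is nondecreasing in $t$, as $\alpha>-1$, and is at most $\beta/2$ at $t=2r$ by \eqref{eq:rcond}.

Let $f(t)=(t/2r)^\beta$. Using $\gamma\ge t^{-\alpha}$, then $\beta<\alpha+2$, and then \eqref{eq:taucond}, we see that the right side of \eqref{eq:barrier} is
\[
\gamma\rho\,\beta(\beta+n-2)\frac{f}{t^2}
\le-\frac{\beta^2\rho}{2}\,\frac{t^{\beta-\alpha-2}}{(2r)^\beta}
\le-\frac{\beta^2\rho}{2(2r)^{\alpha+2}}\le-\tau.
\]
So $P(f(t))\ge\tau=P(1-u_i)$ in $V$. On $\partial V$, either $t=0$ and $1-u_i=0=f(t)$, or $t=2r$ and $1-u_i\le1=f(t)$. By Lemma \ref{lem:max}, $\A\ge u_i\ge1-(t/2r)^\beta$ on $\overline V$. Restricting to $t<r$ gives \eqref{eq:lower}.
\end{proof}

\end{document}
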